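# On the Convergence of the Variable Metric Algorithm for Almost All Non-convex C³ Functions with Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

The variable metric algorithm (DFP or BFGS) is known to fail on some specially constructed non-convex functions. This paper shows that such functions are exceptional, provided that each line search is exact and stops where the objective first begins to increase. For almost every three times continuously differentiable function with bounded level sets, in the sense of prevalence, and for almost every starting point, the unmodified algorithm converges Q-superlinearly to a local minimizer. Its matrices and their inverses stay bounded, and the number of variables is arbitrary. We also treat every quartic polynomial with bounded level sets whose stationary points are non-degenerate and have distinct values. There the algorithm terminates at, or converges Q-superlinearly to, a stationary point from every start.

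## 1. The Algorithm

Powell (1971) proved that the variable metric algorithm of Davidon (1959) and Fletcher & Powell (1963) converges superlinearly on uniformly convex functions. He observed that on other functions it usually reaches a convex region too, but he suspected that it could fail, and he asked for a description of its possible limit points. Failure has since been demonstrated. Our purpose is to account for the usual success. Theorem 1 gives convergence of the iterates, bounded matrices and a superlinear rate, under conditions on the objective that do not involve convexity. Theorem 2 shows that an arbitrarily small random perturbation of any $C^3$ function with bounded level sets satisfies these conditions almost surely, and that the limit from a given start is then almost surely a local minimizer. Nothing is assumed about the sequences that the algorithm generates.

Let $F$ be a function of $n$ variables with gradient $g$, and put $g_k=g(x_k)$. A point $x_1$ and a symmetric positive definite matrix $H_1$ are given. The algorithm stops if $g_k=0$, and otherwise it sets

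$$\delta_k=-\lambda_kH_kg_k,\quad x_{k+1}=x_k+\delta_k,\quad \gamma_k=g_{k+1}-g_k,\quad \tau_k=\delta_k^T\gamma_k, \tag{1}$$

$$H_{k+1}=H_k-\frac{H_k\gamma_k\gamma_k^TH_k}{\gamma_k^TH_k\gamma_k}+\frac{\delta_k\delta_k^T}{\tau_k}. \tag{2}$$

The step-length is

$$\lambda_k=\inf\{\lambda>0:\ \phi'(\lambda)>0\},\qquad \phi(\lambda)=F(x_k-\lambda H_kg_k). \tag{3}$$

It is finite when the level sets are bounded, and it is the first local minimizer of $\phi$ whenever the zeros of $\phi'$ are isolated. Thus $g_{k+1}^T\delta_k=0$, and $F$ never increases along the polygonal path through the iterates. In particular $\tau_k=-g_k^T\delta_k>0$, so the matrices remain positive definite.

It is helpful to separate the search direction from the rest of the matrix. With $\Gamma_k=H_k^{-1}$, we define

$$\begin{gathered}h_k=g_k^TH_kg_k,\qquad p_k=-H_kg_k/h_k=\delta_k/\tau_k,\\ K_k=H_k-h_kp_kp_k^T,\qquad M_k=\Gamma_k-g_kg_k^T/h_k,\\ w_k=K_kg_{k+1}=H_kg_{k+1},\qquad \omega_k=g_{k+1}^Tw_k.\end{gathered} \tag{4}$$

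The matrices $K_k$ and $M_k=\Gamma_kK_k\Gamma_k$ are positive semi-definite, and

$$\begin{gathered}g_k^Tp_k=-1,\quad g_{k+1}^Tp_k=0,\quad K_kg_k=0,\quad M_kp_k=0,\\ M_kK_k=I+g_kp_k^T,\quad M_kw_k=g_{k+1},\quad \gamma_k^Tw_k=\omega_k.\end{gathered} \tag{5}$$

For vectors $u$ and $v$ we also use the non-negative quantity

$$\begin{aligned}\Phi_k(u,v)&=(\Gamma_ku-v)^TK_k(\Gamma_ku-v)\\&=u^TM_ku+v^TK_kv-2u^Tv-2(u^Tg_k)(v^Tp_k).\end{aligned} \tag{6}$$

LEMMA 1. *If $g_{k+1}\ne0$, then*

$$p_{k+1}=p_k-w_k/\omega_k,\qquad 1/h_{k+1}=1/h_k+1/\omega_k, \tag{7}$$

$$K_{k+1}=K_k-w_kw_k^T/\omega_k+\delta_k\delta_k^T/\tau_k, \tag{8}$$

$$M_{k+1}=M_k-g_{k+1}g_{k+1}^T/\omega_k+\gamma_k\gamma_k^T/\tau_k, \tag{9}$$

$$\Phi_{k+1}(u,v)=\Phi_k(u,v)-\frac{(u^Tg_{k+1}-v^Tw_k)^2}{\omega_k}+\frac{(u^T\gamma_k-v^T\delta_k)^2}{\tau_k}. \tag{10}$$

*The term subtracted in* (10) *is at most $\Phi_k(u,v)$.*

*Proof of Lemma 1.* Let $p',h',K',M'$ be the values asserted in (7)–(9). Substituting $H_k\gamma_k=w_k+h_kp_k$ and $\gamma_k^TH_k\gamma_k=\omega_k+h_k$ in (2) gives $H_{k+1}=K'+h'p'p'^T$. From (5) we obtain

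$$K'g_{k+1}=0,\quad g_{k+1}^Tp'=-1,\quad M'p'=0,\quad M'K'=I+g_{k+1}p'^T.$$

The first two relations give (7) and (8). The other two then show that $M'+g_{k+1}g_{k+1}^T/h'$ is the inverse of $H_{k+1}$, which is (9). Substitution in (6) gives (10). The last assertion is the Schwarz inequality, because $u^Tg_{k+1}-v^Tw_k=(\Gamma_ku-v)^TK_kg_{k+1}$. ∎

The BFGS formula gives $H_{k+1}=K'+\omega_kp'p'^T$ instead. Only $h_{k+1}$ is changed, so the iterates are the same (Dixon, 1972), and our theorems apply to both formulae.

LEMMA 2. *Suppose that iterations $a,\ldots,b$ satisfy*

$$\Big(\sum_{k=a}^{b}\tau_k\Big)\Big(\sum_{k=a}^{b-1}1/\omega_k\Big)\le\frac1{25}. \tag{11}$$

*Then $|g_i^Tp_j+1|\le\frac14$ for $a\le i\le j\le b$. If also $\|\gamma_k\|\le\frac12$ and $\|p_k\|\le Q$ on these iterations, then their number is at most $C_n\log Q$, where $C_n$ depends only on $n$.*

*Proof of Lemma 2.* Fix $i$, and let $m$ be the greatest of the numbers $|g_i^Tp_j|$, $i\le j\le b$. Since $K_ig_i=0$ and $K_j$ is positive semi-definite, (8) implies

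$$\sum_{k=i}^{j-1}(g_i^Tw_k)^2/\omega_k\le\sum_{k=i}^{j-1}(g_i^Tp_k)^2\tau_k\le m^2\sum_{k=a}^b\tau_k.$$

Hence (7), (11) and the Schwarz inequality give $|g_i^Tp_j+1|\le m/5$. Therefore $m\le5/4$, and the first assertion follows.

Consequently $|\gamma_i^Tp_j|\le\frac12$ for $j>i$, while $\gamma_i^Tp_i=1$. Let $\mathcal C_i$ be the convex hull of the unit ball and the vectors $\pm p_j$, $i\le j\le b$. On $\mathcal C_{i+1}$ we have $|\gamma_i^Tz|\le\frac12$, so the subset $\frac45p_i+\frac15\mathcal C_{i+1}$ of $\mathcal C_i$ does not meet $\mathcal C_{i+1}$. Comparing volumes gives $(1+5^{-n})^{b-a+1}\le Q^n$. ∎

The second part of (7) and the trace of (9) are equations (34) and (37) of Powell (1971), and (10) develops his use of the traces of both $H_k$ and $\Gamma_k$. For non-convex functions, Pu & Yu (1990) showed that the limit is stationary if the iterates are assumed to converge. Powell (2000) proved $\liminf\|g_k\|=0$ for two variables, bounded level sets and first local minimizers. Examples of failure, under various line searches, are due to Powell (1984), Dai (2002, 2013), Mascarenhas (2004, 2014) and Diao (2026). The example of Mascarenhas (2014) has exact searches and bounded level sets, so some further restriction on $F$ is needed. The usual remedy is to alter the algorithm, as in Li & Fukushima (2001). Avoidance of saddle points is known for many first-order methods (Lee et al., 2019), but the stable manifold theorem used there does not apply to (2), which is singular at stationary points.

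## 2. The Conditions on $F(x)$

Let $S=\{x:F(x)\le F(x_1)\}$. The *oscillation* of $F$ on a segment is the difference between its greatest and least values there. We impose three conditions.

**(C1)** $S$ is bounded, and the second derivatives of $F$ are locally Lipschitz continuous.

**(C2)** At each stationary point in $S$ the matrix $\nabla^2F$ is non-singular, and no two of these points give the same value of $F$.

**(C3)** One of the following holds.

- (a) There is $c>0$ such that the oscillation of $F$ is at least $c\ell^{3.2}$ on every segment of length $\ell\le1$ that meets $S$.
- (b) $F$ is a polynomial, and there is no stationary point $\xi\in S$ and vector $u\ne0$ with $F(\xi+tu)-F(\xi)=O(t^5)$ as $t\to0$.

Uniformly convex functions satisfy (a). A polynomial of degree at most four that satisfies (C1) also satisfies (b), for otherwise $S$ would contain a line.

In case (b), let $d$ be the degree. The oscillation of $\sum_{j\ge1}a_jt^j$ on $[0,\ell]$ is at least a fixed multiple of $\max|a_j|\ell^j$, by the equivalence of norms on polynomials of degree $d$. Since $F$ is not constant on any line that meets $S$, compactness shows that the oscillation on a segment of length $\ell\le1$ in $S$ is at least $c\ell^d$. The same argument at a stationary point gives

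$$\text{oscillation}\ge c\ell^4\quad\text{on segments of $S$ close to a stationary point.} \tag{12}$$

This bound also holds in case (a).

To define "almost all", let $F_0$ be any $C^3$ function with bounded level sets, and let $\varepsilon>0$. Fix a $C^\infty$ function $\chi$ that equals one on $[-1,1]^n$ and vanishes outside $[-2,2]^n$. Put

$$F(x)=F_0(x)+\varepsilon\sum_{j=1}^\infty\sum_{q\in\mathbb Z^n}\frac{\chi(2^jx-q)}{8^j\,j^2}\,\{a_{jq}+b_{jq}^T(2^jx-q)\}, \tag{13}$$

where the vectors $(a_{jq},b_{jq})$ are independent and uniformly distributed on $[-1,1]^{n+1}$. The series and its derivatives up to order three converge uniformly, and the perturbation has $C^3$ norm at most a fixed multiple of $\varepsilon$. Its distribution has compact support in $C^3(\mathbb R^n)$, for the topology of convergence on compact sets. A property that holds with probability one for every $F_0$ is therefore *prevalent* in the sense of Hunt, Sauer & Yorke (1992).

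We call $2^{-j}(q+(-1,1)^n)$ the *core*, and $2^{-j}(q+[-2,2]^n)$ the *support*, of the term $(j,q)$. On the core,

$$g(x)=\tilde g(x)+\beta_jb_{jq},\qquad \beta_j=\varepsilon4^{-j}j^{-2}, \tag{14}$$

where $\tilde g$ does not depend on $(a_{jq},b_{jq})$.

LEMMA 3. *With probability one, the function* (13) *satisfies* (C1), (C2) *and* (C3)(a) *for every $x_1$.*

*Proof of Lemma 3.* Condition (C1) is immediate. By Sard's theorem applied to $\tilde g$ in (14), all stationary points are almost surely non-degenerate, and so they are countable. Varying $a_{jq}$ translates the stationary values in the core and does not affect those outside the support. Almost surely, therefore, these two sets of values are disjoint. Any two distinct points are separated in this way by some $(j,q)$, which proves (C2).

Fix a ball, let $N=33n$, and take $j$ large. Suppose that the oscillation is at most $2^{-3.2j}$ on some segment of length $10\sqrt nN2^{-j}$ in the ball. Round its ends to a grid of mesh $2^{-3.2j}$. There are $O(2^{6.4nj})$ possible rounded segments, and on the one obtained the values of $F$ at $N+1$ equally spaced points differ by $O(2^{-3.2j})$.

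Each of these points lies in a core of level $j$ whose support contains none of the others. Using the independent coefficients $a_{jq}$, we see that the probability of this agreement, for one rounded segment, is $O((j^22^{-0.2j})^N)$. The total probability is thus $O(j^{2N}2^{-0.2nj})$, which is summable. The Borel–Cantelli lemma gives (a) for all short segments in the ball, and longer segments contain short ones. A countable family of balls completes the proof. ∎

For polynomials we shall need the following result of Yomdin (1983); see also Yomdin & Comte (2004).

*For each $n$ and $d$ there is a number $N_0$ such that, for every polynomial $P$ of degree at most $d$ in $n$ variables and every $\epsilon>0$, the set $\{P(y):\|y\|\le1,\ \|\nabla P(y)\|\le\epsilon\}$ can be covered by $N_0$ intervals of length $\epsilon$.*

## 3. The Convergence Theorems

THEOREM 1. *Let $F$ satisfy* (C1)–(C3), *and let $H_1$ be any symmetric positive definite matrix. Then the algorithm* (1)–(3) *either stops at a stationary point, or generates a sequence that converges to a stationary point $\xi$. In the second case the matrices $H_k$ and $H_k^{-1}$ are bounded, and*

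$$\sum_k\frac{\|x_{k+1}-\xi\|^2}{\|x_k-\xi\|^2}<\infty,$$

*so the convergence is Q-superlinear.*

The difficulty is that the curvature $\tau_k/\|\delta_k\|^2$ has no positive lower bound, even close to a saddle point. We shall bound the accumulated errors in (10) by one integral along the path, and then show that the remaining decrease in $F$ is too small for this integral to diverge.

Suppose that the algorithm does not stop, and subtract a constant so that $F(x_k)$ decreases to zero. By (C2), $S$ contains finitely many stationary points. If one of them has the value zero, we call it $\xi$ and put $G=\nabla^2F(\xi)$. The algorithm is invariant under linear changes of variables (Powell, 1971, Lemma 7), and so are our conditions, so we may assume $G^2=I$. If there is no such point, we let $\xi$ be any point outside $S$ and put $G=I$. In both cases we take $\xi$ as the origin.

We discard finitely many iterations, so that there is no stationary value in $(0,F(x_1)]$. The letters $c$ and $C$ denote positive constants that may depend on the run, and $\asymp$ means that a ratio lies between two such constants. By compactness, every point of the path satisfies

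$$\|g(x)\|\asymp\|x\|,\qquad 0<F(x)\le C\|x\|^2,\qquad\|\nabla^2F(x)-G\|\le C\|x\|. \tag{15}$$

Parametrize the path by arc length $t$, with $x(t_k)=x_k$ and $t_1=0$, and let $p(t)=p_k$ on its $k$th segment. Define

$$r_k=\|x_k\|,\qquad e_k=\gamma_k-G\delta_k,\qquad s_k=\frac{\|w_k-Gg_{k+1}\|}{\sqrt{\omega_k}},\qquad W(t)=1+\int_0^t\|x\|^2\|p\|\,dt.$$

Let $D_k$ be the sum of $\Phi_k(u,Gu)$ over an orthonormal basis, so that

$$D_k=\operatorname{Tr}M_k+\operatorname{Tr}K_k-2\operatorname{Tr}G-2g_k^TGp_k. \tag{16}$$

By (15) and the Schwarz inequality, $\|e_k\|^2/\tau_k\le C\{W(t_{k+1})-W(t_k)\}$. Hence (10) gives

$$D_k+\sum_{j<k}s_j^2=D_1+\sum_{j<k}\|e_j\|^2/\tau_j\le CW(t_k). \tag{17}$$

Also (5) and $G^2=I$ give $\omega_k=\gamma_k^T(w_k-Gg_{k+1})+e_k^TGg_{k+1}$, whence

$$\omega_k\le\|\gamma_k\|^2s_k^2+2\|e_k\|\,\|g_{k+1}\|. \tag{18}$$

LEMMA 4. *For every $k$, $\ \|p_k\|\le CW(t_k)/\min_{j\le k}r_j$.*

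*Proof of Lemma 4.* For a unit vector $u$, equation (6) gives

$$0\le\Phi_k(u,-Gu)\le D_k+4+4(u^Tg_k)(u^TGp_k).$$

Minimizing over $u$, we find $\|g_k\|\|p_k\|-g_k^TGp_k\le\frac12(D_k+4)$. If $k>1$ and $\|g_k\|\|p_k\|\ge D_k+4$, it follows that $g_k^TGp_k\ge\frac12\|g_k\|\|p_k\|$. Then (7) implies

$$\|p_{k-1}\|\ge\frac{p_k^Tp_{k-1}}{\|p_k\|}\ge\|p_k\|+\frac{\|g_k\|}{2\omega_{k-1}}-\frac{s_{k-1}}{\sqrt{\omega_{k-1}}}\ge\|p_k\|-\frac{s_{k-1}^2}{2\|g_k\|}.$$

Apply this inequality backwards until an index $i$ is reached with $i=1$ or $\|g_i\|\|p_i\|<D_i+4$. The lemma follows from (15) and (17). ∎

We now divide the path into consecutive arcs $A_1,A_2,\ldots$, on each of which $\int dt/\|x\|$ equals a fixed small number. We choose it so that, on any three consecutive arcs, $\|x\|$ varies by at most a factor of two and $\|g(x')-g(x)\|\le\frac12\|g(x)\|$. Let $R_J$ and $f_J$ be the values of $\|x\|$ and $F$ at the start of $A_J$. The length of $A_J$ is $\asymp R_J$. Put

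$$m_J=\int_{A_J}\|x\|^2\|p\|\,dt,\qquad W_N=1+m_1+\cdots+m_N.$$

We attach $\omega_k$ and $s_k$ to the vertex $x_{k+1}$, and we let $\sigma_J$ be the sum of $s_k^2$ over the vertices in $A_{J-1}\cup A_J\cup A_{J+1}$.

LEMMA 5. *For each $\Lambda\ge1$ there is $c_\Lambda>0$ such that*

$$m_{J-1}+m_{J+1}+\sigma_J\le\Lambda m_J \tag{19}$$

*implies $f_J-f_{J+1}\ge c_\Lambda R_J^{4.2}$.*

*Proof of Lemma 5.* Constants in this proof may depend on $\Lambda$. Write $R=R_J$, and let $Q$ be the mean of $\|p\|$ on $A_J$. Then $m_J\asymp R^3Q$, so $\sigma_J\le CRQ$, and each neighbouring arc has a point, not a vertex, where $\|p\|\le CQ$. Let $\Omega$ be the sum of $1/\omega_k$ over the vertices between these two points.

Sum the first equation of (7) over these vertices, and take the component along $Gg(x)$ for a fixed $x\in A_J$. This gives $cR\Omega\le CQ+(\sigma_J\Omega)^{1/2}$. Therefore

$$R\Omega\le CQ,\qquad\sum\|p_{k+1}-p_k\|\le CR\Omega+(\sigma_J\Omega)^{1/2}\le CQ. \tag{20}$$

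Thus $\|p\|\le CQ$ throughout $A_J$, and so $\|p\|\ge Q/2$ on a fixed proportion of its length.

Let $\rho=\theta R$, where $\theta>0$ will be fixed small, and where the constants below are independent of $\theta$. Put $\ell=\rho^{1.3}$ in case (a) and $\ell=\rho$ in case (b). Divide $A_J$ into equal parts whose length is between $\ell$ and $2\ell$. A fixed proportion of them contain a point with $\|p\|\ge Q/2$. By (20), one of these parts, $A$ say, has

$$\sum_A\|p_{k+1}-p_k\|\le CQ\ell/R,\qquad\sum_A1/\omega_k\le CQ\ell/R^2.$$

Since $\ell/R\le\theta$, we have $\|p\|\ge Q/4$ on $A$, and the directions of the segments of $A$ differ by $O(\ell/R)$.

Suppose that $A$ contains a straight piece of length $\ell\rho^{0.01}$. In case (a), $F$ decreases along it by at least $c\rho^{4.192}$. In case (b) the decrease is at least $c\rho^{4.04}$ if $R$ is small, by (12). Otherwise it is at least $c\rho^{1.01d}$, with $R$ bounded away from zero. Each of these bounds suffices, so we assume that there is no such piece.

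The complete steps in $A$ then have total length at least $\ell/2$, and their number $\nu$ is at least $\frac12\rho^{-0.01}$. They satisfy $\sum\tau_k\le8\ell/Q$, so the left-hand side of (11) is $O(\theta^2)$. For small $\theta$, Lemma 2 gives

$$\tfrac12\rho^{-0.01}\le\nu\le C\log(CQ),\qquad |g_i^T\delta_k|\le5\|\delta_k\|/Q\quad(i\le k). \tag{21}$$

In particular $Q$ exceeds any fixed power of $1/\rho$ when $\theta$ is small enough.

Next we remove the restriction $i\le k$ on part of $A$. Split these steps into $2n+1$ consecutive groups, each of total length at least $c\ell$, and define

$$B_l=Q^{-2}I+2\ell\sum\delta_k\delta_k^T/\|\delta_k\|,$$

the sum being over groups $l,\ldots,2n+1$. We have $Q^{-2}I\le B_{2n+1}\le\cdots\le B_1\le I$. Hence some $l\le2n$ satisfies $\det B_l\le Q\det B_{l+1}$, which implies $B_l\le QB_{l+1}$. If $x_i$ is an end of a step in group $l$, then (21) gives $g_i^TB_{l+1}g_i\le CQ^{-2}$.

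Let $z$ be a linear combination of the steps in group $l$ with coefficients in $[-1,1]$. The Schwarz inequality gives $(u^Tz)^2\le u^TB_lu$ for all $u$. Thus

$$g_i^TB_lg_i\le C/Q,\qquad z^TB_l^{-1}z\le1,\qquad|g_i^Tz|\le CQ^{-1/2}. \tag{22}$$

In case (a), $g$ is within $O(\ell^2)$ of an affine function on the convex hull of the vertices of group $l$. So $|g(x)^Tz|\le CQ^{-1/2}+C\ell^2\|z\|$ throughout this hull. The chord from the first vertex to the last has length at least $c\ell$. Match each of its points with the point at the same proportion of the length of this part of the path. The difference is a vector $z$ of the above form, with $\|z\|\le C\ell^2/R$. Applying (a) to the chord, we obtain

$$c\ell^{3.2}\le f_J-f_{J+1}+CQ^{-1/2}+C\ell^4/R.$$

Here $\ell^4/R=\ell^{3.2}\rho^{1.04}/R\le\theta\ell^{3.2}$. For small $\theta$ it follows that $f_J-f_{J+1}\ge c\rho^{4.16}$, as required.

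In case (b), apply Yomdin's theorem to $F(x_i+B_l^{1/2}y)$, for one vertex $x_i$ of group $l$. By (22), the values of $F$ at all the vertices of the group lie in $N_0$ intervals of length $CQ^{-1/2}$. These values decrease, so at most $N_0$ steps reduce $F$ by more than that length. Every other step has length at most $CQ^{-1/(2d)}$. Hence

$$c\ell\le N_0\ell\rho^{0.01}+CQ^{-1/(2d)}\log(CQ),$$

which contradicts (21) when $\theta$ is small. So in this case the straight piece must exist. ∎

LEMMA 6. *The function $W$ is bounded.*

*Proof of Lemma 6.* First we limit its rate of growth. Let $T_k=2+\operatorname{Tr}M_k+\operatorname{Tr}K_k$. Taking unit vectors along $g_k$ and $p_k$ in (6) gives $2\|g_k\|\|p_k\|\le T_k$. By (8) and (9),

$$T_{k+1}\le T_k+C\|\delta_k\|\|p_k\|\le T_k(1+C\|\delta_k\|/r_k).$$

The integral of $1/\|x\|$ over the $k$th segment is at least $\log(1+\|\delta_k\|/r_k)$. It follows that $T_k$, $1/r_k$ and $\|p_k\|$ are at most $C\exp(C\int_0^{t_k}dt/\|x\|)$, and that $W(t)\le C\exp(C\int_0^tdt/\|x\|)$.

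Suppose that $W$ is unbounded. Then there are infinitely many arcs, $W_N\to\infty$, and $W_N\le C^N$. We obtain a contradiction by proving

$$W_N=o(W_{N+1}). \tag{23}$$

We use repeatedly the fact that $\sum_{J\le N+1}\eta_JW_J=o(W_{N+1})$ for any summable non-negative sequence $\eta_J$. Every vertex up to the end of $A_J$ has norm at least $c\sqrt{f_J}$, by (15), so Lemma 4 gives

$$m_J\le CR_J^3f_J^{-1/2}W_J. \tag{24}$$

For $2\le J\le N$, call $A_J$ *inner* if $R_J\le f_{J+2}^{0.4}$, and *outer* otherwise. Each outer arc falls under one of three cases.

(i) If $R_J\le(f_J/2)^{0.4}$, then $f_{J+2}<f_J/2$ and $m_J\le Cf_J^{0.7}W_J$. The numbers $f_J^{0.7}$ are summable over these arcs.

(ii) If $R_J>(f_J/2)^{0.4}$ and (19) holds, then Lemma 5 and (24) give

$$m_J\le C_\Lambda f_J^{-0.98}(f_J-f_{J+1})W_J.$$

These coefficients are summable, because $\int_0^{f_1}f^{-0.98}df$ is finite.

(iii) The arcs for which (19) fails contribute at most $CW_{N+1}/\Lambda$ in total, by (17), where $C$ is independent of $\Lambda$.

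Since $\Lambda$ is arbitrary, the outer arcs contribute $o(W_{N+1})$.

If only finitely many arcs are ever inner, we have (23). Otherwise the path approaches the origin, which is therefore stationary. Let $A_a,\ldots,A_b$ be a maximal string of inner arcs. Choose points of $A_{a-1}$ and $A_{b+1}$, not vertices, where $\|x\|^3\|p\|$ is at most $Cm_{a-1}$ and $Cm_{b+1}$ respectively. Along each segment the derivative of $\|x\|^2x^Tp$ is at least $\|x\|^2\|p\|$. Integrating between the chosen points gives

$$m_a+\cdots+m_b\le C(m_{a-1}+m_{b+1})+\sum r_{k+1}^3\|p_{k+1}-p_k\|, \tag{25}$$

where the sum is over the intervening vertices. No arc or vertex occurs for more than two strings.

Each of $A_{a-1}$ and $A_{b+1}$ is outer, or is $A_1$, or is $A_{N+1}$. In the last case $R_{N+1}\le2f_{N+1}^{0.4}$, and (24) gives $m_{N+1}\le Cf_{N+1}^{0.7}W_{N+1}$. So the end terms of (25) total $o(W_{N+1})$.

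A vertex $x_{k+1}$ in (25) satisfies $r_{k+1}\le2f^{0.4}$, where $f=F(x_{k+1})$. We may ignore finitely many vertices and assume that $f$ is small.

If $\|\delta_k\|>f^{0.4}$, then (12), applied to the end of the step, shows that the step reduces $F$ by at least $cf^{1.6}$. There are therefore $O(2^{0.6i})$ such vertices with $2^{-i-1}<f\le2^{-i}$, and $f^{0.7}$ is summable over all of them. By Lemma 4 each contributes at most $Cf^{0.7}W(t_{k+1})$, so their total is $o(W_{N+1})$.

If $\|\delta_k\|\le f^{0.4}$, then $\|\gamma_k\|$ and $\|g_{k+1}\|$ are $O(f^{0.4})$, and $\|e_k\|=O(f^{0.8})$. We claim that

$$1/\omega_k\le Cs_k^2f^{-1.2}. \tag{26}$$

When $\omega_k>f$, inequality (18) gives $f\le Cf^{0.8}s_k^2$, which implies (26). When $\omega_k\le f$, we use the Taylor expansion $g_{k+1}^TGg_{k+1}=2f+O(f^{1.2})$ to obtain

$$\tfrac12f\le g_{k+1}^T(Gg_{k+1}-w_k)\le Cf^{0.4}s_k\sqrt{\omega_k},$$

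which again implies (26). Hence

$$r_{k+1}^3\|p_{k+1}-p_k\|\le r_{k+1}^3\big(\|g_{k+1}\|/\omega_k+s_k/\sqrt{\omega_k}\big)\le Cf^{0.4}s_k^2.$$

Since $f\to0$, (17) shows that these vertices also contribute $o(W_{N+1})$. This establishes (23). ∎

*Proof of Theorem 1.* By Lemma 6 and (17), $D_k$ is bounded and $\sum s_k^2<\infty$.

Suppose that $\inf r_k>0$. The mean of $\|x\|^2$ on the $k$th segment is at least $cr_k^2$, so $\sum\|\delta_k\|^2/\tau_k=\int\|p\|\,dt$ is finite. Then (8) shows that $K_k$ is bounded, and (9) shows that $\sum\|g_{k+1}\|^2/\omega_k$ is finite. This is impossible, since each term is at least $1/\|K_k\|$. Therefore $\inf r_k=0$, and the origin is a stationary point.

Take a large $k$ with $r_k=\min_{j\le k}r_j$. Lemma 4 gives $\|p_k\|\le C/r_k$, so (16) bounds $K_k$ and $M_k$. The slope of $F$ at the start of the step is $-1/\|p_k\|\le-cr_k$, and the slope is never positive during the step. For $0\le t\le\|\delta_k\|$ the trapezium rule therefore gives

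$$-Cr_k^2\le-F(x_k)<F(x_k+t\delta_k/\|\delta_k\|)-F(x_k)\le-ctr_k+Ct^3.$$

This is false for $t=C_1r_k$ if $C_1$ is a large constant and $r_k$ is small. Hence $\|\delta_k\|\le C_1r_k$, so $\|\gamma_k\|\le Cr_k$ and $\|e_k\|\le Cr_k^2$. By (5), $\|g_{k+1}\|^2\le\|M_k\|\omega_k$, and now (18) yields

$$r_{k+1}\le C(s_k+r_k)r_k. \tag{27}$$

For large $k$ this is at most $r_k/2$, so the argument can be repeated at $k+1$. Thus (27) holds for all large $k$, which proves the convergence and its rate.

It follows that, for large $k$,

$$\|\delta_k\|\asymp r_k,\quad\|p_k\|\asymp1/r_k,\quad\tau_k\asymp r_k^2,\quad\omega_k\asymp r_{k+1}^2,\quad h_k\asymp r_k^2,\quad F(x_k)\asymp r_k^2. \tag{28}$$

Here the estimate of $\omega_k$ comes from the bounds on $K_k$ and $M_k$, that of $h_k$ from (7), and the last one from $F(x_k)-F(x_{k+1})=\frac12\tau_k+O(r_k^3)$. By (4), $H_k$ and $\Gamma_k$ are bounded. ∎

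To exclude saddle points we need two more lemmas about the infinite sequences of Theorem 1. They use (28) but not $G^2=I$, so we return to the original variables, translated so that $\xi=0$. The first uses approximate conjugacy, as in the convex theory of Burmeister (1973).

LEMMA 7. *Let $\kappa>0$ satisfy $2n\{(1+\kappa)^n-1\}\le\frac12$. Then $r_{k+1}\le r_k^{1+\kappa}$ for infinitely many $k$.*

*Proof of Lemma 7.* Suppose not. Take $k$ large, and put $r=r_k$ and $L=r/r_{k+n}$, so that $L^{2n}\le r^{-1/2}$. For $k\le i<j\le k+n$ we have $|\delta_i^T\gamma_j-\gamma_i^T\delta_j|\le Cr^2r_j$. Since $\Gamma_{i+1}\delta_i=\gamma_i$, equation (10) gives $\Phi_j(\delta_i,\gamma_i)\le Cr^4$. The last assertion of Lemma 1 then provides the second of the estimates

$$\delta_i^Tg_{j+1}=\delta_i^Tg_j+\tau_j\gamma_i^Tp_j+O(r^3),\qquad\gamma_i^Tw_j=\delta_i^Tg_{j+1}+O(r^3).$$

Put $X_j=|\delta_i^Tg_j|+r^2|\gamma_i^Tp_j|$. Then $X_{i+1}=0$, and (7) gives $X_{j+1}\le CL^2(X_j+r^3)$ for $j<k+n$. Hence $|\gamma_i^Tp_j|\le CL^{2n}r$, and so

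$$|\delta_i^TG\delta_j|\le Cr^{1/2}\|\delta_i\|\|\delta_j\|.$$

On the other hand, $\delta_i^TG\delta_i\ge c\|\delta_i\|^2$ by (28). For small $r$ these inequalities make the $n+1$ steps $\delta_k,\ldots,\delta_{k+n}$ linearly independent, which is impossible. ∎

For $n\ge2$ we now define a hyperplane $\Pi_k$ from the information at $x_k$. Let $-\mu$ be the least eigenvalue of $H_k\nabla^2F(x_k)$, let $u$ be a corresponding unit eigenvector, and put $v=\Gamma_ku$. Let $v'$ be the component of $v$ orthogonal to $p_k$. Then $\Pi_k$ passes through $x_k$ with normal $v'$, and so it contains the search line. If $v'=0$ we take any hyperplane containing that line. All choices are made by a fixed Borel rule.

LEMMA 8. *If $G$ has a negative eigenvalue, then the distance from $\xi$ to $\Pi_k$ is at most $Cr_kr_{k+1}$ for all large $k$.*

*Proof of Lemma 8.* Because $H_k$ and $\Gamma_k$ are bounded, $\mu\asymp1$ and $\|v\|\asymp1$. Write $r=r_k$, and for $j\ge k$ put

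$$z_j=v^Tx_j,\qquad\zeta_j=|z_j|/r_j,\qquad Z_j=\sum_{i=k}^j(\zeta_i+r).$$

Since $\nabla^2F(x_k)u=-\mu v$, we have $u^Tg_j=-\mu z_j+O(rr_j)$. Also $\Phi_k(u,v)=0$, so (10) and (28) give $\Phi_j(u,v)\le CZ_j^2$. Lemma 1 now yields $v^Tw_j=-\mu z_{j+1}+O(r_{j+1}Z_j)$. From (4) and (7) we obtain

$$z_{k+1}=\Big(1+\frac{\mu\tau_k}{h_k}\Big)z_k+O(r^2),$$

$$z_{j+2}=\Big(1+\frac{\tau_{j+1}}{\tau_j}+\frac{\mu\tau_{j+1}}{\omega_j}\Big)z_{j+1}-\frac{\tau_{j+1}}{\tau_j}z_j+O(r_{j+1}Z_j).$$

Both brackets exceed one. With $\theta=\sup_{j\ge k}r_{j+1}/r_j$, there is therefore a constant $C_0$, independent of $k$, such that

$$\zeta_k\le\theta\zeta_{k+1}+C_0r,\qquad\zeta_{j+1}\le\theta\zeta_{j+2}+C_0Z_j.$$

Let $B=1+4C_0$ and $Y=\sup_{j\ge k}B^{k-j}\zeta_j$, which is finite because $\zeta_j\le\|v\|$. These inequalities imply $Y\le\theta BY+\frac14(Y+r)+C_0r$. For large $k$ we have $\theta B\le\frac14$, and hence $Y\le Cr$.

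Thus $|z_k|\le Cr^2$ and $|z_{k+1}|\le Crr_{k+1}$. It follows that $\|v'-v\|\le Cr$ and $|v'^Tx_{k+1}|\le Crr_{k+1}$. This proves the lemma, since $x_{k+1}\in\Pi_k$. ∎

So a saddle point can be the limit only if it lies very close to infinitely many of these hyperplanes. Each hyperplane is fixed before the algorithm meets the finer terms of (13) that move the saddle point. This is the idea of our main result.

THEOREM 2. *Let $F_0$ be a $C^3$ function with bounded level sets, let $\varepsilon>0$, and let $F$ be the random function* (13). *With probability one, the conclusions of Theorem 1 hold for all $x_1$ and $H_1$. For any given $x_1$ and $H_1$, with probability one the stationary point that is found is a local minimizer at which $\nabla^2F$ is positive definite. Hence, for given $H_1$, it is almost sure that the algorithm finds such a minimizer from Lebesgue-almost every $x_1$.*

*Proof of Theorem 2.* The first statement follows from Lemma 3, and the third follows from the second by Fubini's theorem. Fix $x_1$ and $H_1$. By (14), $g_1\ne0$ almost surely. If $n=1$, the first search then ends at a non-degenerate local minimizer, so we assume $n\ge2$. There is a fixed ball that contains $S$ for all values of the random coefficients. We consider only cores that meet this ball, and we have fixed bounds there on the first three derivatives of $F$.

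Let $E_{jq}$ be the event that the following three statements hold.

1. The point $x_1$ is outside the support of $(j,q)$, and the path meets this support, doing so first on its $k$th segment, say.
2. The core contains a stationary point within distance $2^{-(2+\kappa/4)j}$ of $\Pi_k$.
3. The bound $\|(\nabla^2F)^{-1}\|\le j$ holds throughout the core.

Suppose that (C1)–(C3) hold, and that an infinite run converges to a point $\xi$ where $G$ has a negative eigenvalue. Take a large $k$ from Lemma 7, choose $j$ with $2^{-j}\le r_k^{1+\kappa/4}<2^{1-j}$, and let $q$ be a nearest lattice point to $2^j\xi$. The core contains $\xi$ and $x_{k+1}$. On the path up to $x_k$ we have $F-F(\xi)\ge cr_k^2$, by (28). That part of the path is therefore at distance at least $cr_k$ from $\xi$, and it misses the support. By Lemma 8,

$$\operatorname{dist}(\xi,\Pi_k)\le Cr_k^{2+\kappa}\le2^{-(2+\kappa/4)j}.$$

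Thus some $E_{jq}$ occurs for infinitely many $j$. The same is true if the run stops at $x_{k+1}=\xi$, because then $\xi\in\Pi_k$. It remains to show that the probabilities of these events have a finite sum.

Fix a large $j$ and any $q$, and condition on all coefficients except $b_{jq}$. By rule (3), the run does not depend on $b_{jq}$ until it meets the support. So statement 1, the index $k$ and the hyperplane $\Pi_k$ are determined. Statement 3 is also determined, by (14). When it holds,

$$\|\tilde g(x)-\tilde g(x')\|\ge\|x-x'\|/(2j)$$

on the core, since $\nabla^2F$ varies there by $O(2^{-j})$.

The points of the core that are stationary for some $b_{jq}$ therefore form a set of diameter $O(j\beta_j)$. Those that are close enough to $\Pi_k$ occupy a volume $O((j\beta_j)^{n-1}2^{-(2+\kappa/4)j})$, and the same bound holds for their image under $\tilde g$. The vector $-\beta_jb_{jq}$ must lie in this image. Hence the conditional probability of $E_{jq}$ is $O(j^{n+1}2^{-\kappa j/4})$.

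This probability is zero unless statement 3 holds and $\|\tilde g\|\le\sqrt n\beta_j$ somewhere in the core. In that case the core contains a point where $\|g\|\le2\sqrt n\beta_j$ and $\|(\nabla^2F)^{-1}\|\le j$. For any $F$, two such points within distance $c/j$ of each other are within distance $O(j\beta_j)\le2^{-j}$. So only $O(j^n)$ cores of level $j$ contain one. Taking expectations, we find

$$\sum_q\operatorname{Prob}(E_{jq})=O(j^{2n+1}2^{-\kappa j/4}).$$

This is summable over $j$, and the Borel–Cantelli lemma completes the proof. ∎

## 4. Discussion

For the line search (3), Theorem 2 answers Powell's question for almost all $C^3$ functions with bounded level sets and almost all starting points. There is a single limit point, and it is a local minimizer. The convergence, the bounded matrices and the superlinear rate that he obtained from uniform convexity all remain true, without resets, skipped updates or tests on the curvature. Some starting points must be excepted, since a line search can end at a saddle point.

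The smoothness class matters to our proof. Condition (C3)(a) is supplied by the fine-scale terms of (13), and it fails wherever $F(x+tu)-F(x)=O(t^4)$ along a line through a point of $S$. Condition (C3)(b) covers smooth examples, and under (C2) it restricts only the saddle points. The obstacle to higher orders of contact is case (ii) in the proof of Lemma 6, which needs the exponent in Lemma 5 to be less than $4.25$. We have not decided whether Theorem 2 has an analogue for $C^\infty$ functions. For polynomials we have proved convergence to a stationary point, but not that saddle points are avoided.

The line search also matters. We use the monotonicity of $F$ along each step, so a search for the least value on the whole line is not covered when it passes over a local maximum. Inexact searches are not covered either. With them the DFP formula can fail even on uniformly convex functions with Hölder continuous second derivatives (Liu et al., 2026). Finally, the proof gives no bound on the number of iterations that precede the superlinear phase.

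## References

BURMEISTER, W. 1973 *Z. angew. Math. Mech.* **53**, 693–699.

DAI, Y.-H. 2002 *SIAM J. Optim.* **13**, 693–701.

DAI, Y.-H. 2013 *Math. Program.* **138**, 501–530.

DAVIDON, W. C. 1959 *Variable metric method for minimization.* Report ANL-5990, Argonne National Laboratory.

DIAO, R. 2026 *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants.* arXiv:2609.09686.

DIXON, L. C. W. 1972 *Math. Program.* **2**, 383–387.

FLETCHER, R. & POWELL, M. J. D. 1963 *Comput. J.* **6**, 163–168.

HUNT, B. R., SAUER, T. & YORKE, J. A. 1992 *Bull. Amer. Math. Soc.* **27**, 217–238.

LEE, J. D., PANAGEAS, I., PILIOURAS, G., SIMCHOWITZ, M., JORDAN, M. I. & RECHT, B. 2019 *Math. Program.* **176**, 311–337.

LI, D.-H. & FUKUSHIMA, M. 2001 *SIAM J. Optim.* **11**, 1054–1064.

LIU, B., WANG, Z., WEN, Z., YUAN, Y. & ZHANG, L. 2026 *On the nonconvergence of the DFP method.* arXiv:2608.21708.

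MASCARENHAS, W. F. 2004 *Math. Program.* **99**, 49–61.

MASCARENHAS, W. F. 2014 *Math. Program.* **147**, 253–276.

POWELL, M. J. D. 1971 *J. Inst. Maths Applics* **7**, 21–36.

POWELL, M. J. D. 1984 In D. F. Griffiths (Ed.), *Numerical Analysis*, Lecture Notes in Mathematics 1066, pp. 122–141. Berlin: Springer.

POWELL, M. J. D. 2000 *Math. Program.* **87**, 281–301.

PU, D. & YU, W. 1990 *Ann. Oper. Res.* **24**, 175–184.

YOMDIN, Y. 1983 *Math. Ann.* **264**, 495–515.

YOMDIN, Y. & COMTE, G. 2004 *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834. Berlin: Springer.
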